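# Robust Convex Programs without a Duality Gap under Arbitrary Compact Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Li and Wang proved that primal worst equals dual best for feasible separable or faithfully convex programs whose uncertainty sets are polytopes. We determine when the polytopes can be replaced by arbitrary compact convex sets, with no Slater condition and no bound on the feasible set. Let $g(x,v)=g^0(x)+v^T\Gamma(x)$. Suppose that, for $v$ in an open convex set $U\subseteq\mathbb R^q$, the functions $g(\cdot,v)$ belong to a class of real-valued convex functions that has no duality gap in the absence of uncertainty. We show that the constraints $g(x,v)+a^Tx+\beta\le 0$, with $(v,\beta)$ ranging over a compact convex subset of $U\times\mathbb R$, never cause a gap if and only if $\Gamma$ maps each convex set on which $g(\cdot,v)$ is affine onto a bounded set or into a line. When this fails, arbitrarily small ellipses cause a gap.

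A second characterization, under a closure hypothesis, treats constraints assembled from a given collection of uncertain terms. It needs no open parameter set, so weights may vanish and Hessians may lose rank. We derive explicit criteria for separable, faithfully convex and quadratic constraints, and for uncertain weights.

**Key words.** Robust convex programming, zero duality gap, optimistic dual, ellipsoidal uncertainty, faithfully convex functions.

**AMS subject classification.** 90C25, 90C34, 90C46

## 1 Introduction

A convex program with constraint-wise, affinely parametrized uncertainty has the form

$$(UP)\qquad \inf\ f(x)\quad\text{s.t.}\quad g_i(x,v_i):=g_i^0(x)+v_i^T\Gamma_i(x)\le 0,\quad i=1,\dots,m.$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $v_i$ belongs to a nonempty compact convex set $\mathcal V_i\subseteq\mathbb R^{q_i}$, and each *instance* $g_i(\cdot,v_i)$, $v_i\in\mathcal V_i$, is a real-valued convex function. The robust counterpart and the optimistic dual are

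$$(RP)\qquad v(RP):=\inf\{f(x): g_i(x,v_i)\le0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},$$

$$(OLD)\qquad v(OLD):=\sup_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.$$

The feasible set $F$ of $(RP)$ is always assumed nonempty. Let $v(WI)$, the worst instance value, be the supremum over all parameters of the optimal value of $(UP)$. Then

$$v(OLD)\le v(WI)\le v(RP).$$

The program has *no duality gap* if $v(RP)=v(OLD)$.

Beck and Ben-Tal [2], Jeyakumar and Li [9], and Zhen, Kuhn and Wiesemann [18] obtained this equality under regularity conditions of Slater, closedness or boundedness type. Jeyakumar, Li and Wang [10] asked which robust programs need no such condition. Building on the theorems of Rockafellar [14], Kummer [12] and Tseng [17] for programs without uncertainty, they found three classes. Two allow general separable or faithfully convex functions but require the $\mathcal V_i$ to be polytopes. The third allows a spectral norm ball, but only in the Hessian of a quadratic.

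Ellipsoids, divergence balls and many other uncertainty sets are not polytopes, and for such sets the answer depends delicately on the functions. Let

$$W:=\{(t,s):t^2\le s\le t\}\subseteq[0,1]^2, \tag{1.1}$$

and minimize $-x_1$ subject to $t(e^{x_1}-1)+s\,\psi(x_2)\le0$ for all $(t,s)\in W$, where $\psi(0)=0$. Taking $s=t^2$ and $t\downarrow0$ shows that $v(RP)=0$.

- If $\psi(x_2)=x_2$, every instance is unbounded below, so $v(OLD)=-\infty$.
- If $\psi(x_2)=e^{x_2}-1$, the parameter $(t,t^2)$ with multiplier $1/t$ has dual value $-t$, so $v(OLD)=0$.

In both cases the instances are analytic, $F$ is unbounded, and there is no Slater point.

Our aim is to characterize the functions for which *every* compact convex uncertainty set is harmless. The answer depends on the behaviour of the uncertain part of a constraint on the *flats* of its instances, that is, on the convex sets where they are affine. We assume that the instances come from a class with no gap in the absence of uncertainty, and prove the following.

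1. For a fixed function with an open convex parameter domain, all uncertainty sets are harmless if and only if $\Gamma$ maps each flat onto a bounded set or into a line (Theorem 3.2).
2. For constraints assembled freely from a collection of uncertain terms satisfying a closure hypothesis, all uncertainty sets are harmless if and only if $\psi-\varphi$ is bounded below on each flat of $\varphi$, whenever $\varphi,\psi$ belong to the same term (Theorem 3.3). The closure hypothesis holds for analytic, separable and finitely generated terms.

In both statements a constraint may also contain a certain linear term and an uncertain constant. Any number of constraints of these two kinds may be combined with each other and with polytopic ones (Theorem 3.1). When either criterion fails, even $v(WI)=v(RP)$ fails. The criteria therefore also decide when this equality holds without the compactness assumption that Ben-Tal and Nemirovski [3] used for linear programs.

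Necessary and sufficient conditions for a zero gap are known in other forms. They are expressed through epigraphs of conjugates or $\varepsilon$-subdifferentials [4, 6, 10], or through semi-infinite elimination [1], and they must be verified anew for each system. Boundary rays appear in the criterion of Ernst and Volle [8] for programs without uncertainty. To our knowledge, none of these works determines the functions that tolerate all uncertainty sets. Our counterexamples adapt the classical semi-infinite gap mechanism of Duffin and Karlovitz [7]. The induction in Lemma 3.2 is a form of the facial reduction of Borwein and Wolkowicz [5].

Section 2 contains definitions and elementary tools. Section 3 proves the characterizations. Section 4 makes them explicit for several classes of constraints. The appendix verifies the standing hypotheses for these classes.

## 2 Preliminaries on Flats and Gap-Free Classes

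Unless another domain is named, a convex function is real-valued on some $\mathbb R^d$. A *flat* of a convex function is a nonempty convex set on which it is affine. We use four elementary facts.

**(F1)** Every flat of $\varphi$ lies in a flat $\{x:\varphi(x)=\ell(x)\}$, where $\ell\le\varphi$ is affine. It suffices to choose $\ell$ equal to $\varphi$ at a relative interior point of the given flat.

**(F2)** A flat of a sum of convex functions is a flat of each summand. If $T$ is affine and $D$ is a flat of $\varphi\circ T$, then $T(D)$ is a flat of $\varphi$.

**(F3)** Suppose that $g(\cdot,v)=g^0+v^T\Gamma$ is convex for all $v$ in an open convex set $U$. By (F2), these functions have the same flats, which we call the *flats of $g$*. The map $\Gamma$ is affine on each of them.

**(F4)** A convex function $\varphi$ that is affine on a line is affine, with the same slope, on every parallel line. The directions of these lines form a subspace $L(\varphi)$ [13, Section 8].

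A convex function is *faithfully convex* if it is affine on a line whenever it is affine on a nondegenerate segment of that line [14]. Its maximal flats are then the cosets of $L(\varphi)$. Strictly convex functions and real-analytic convex functions are faithfully convex.

For $(UP)$, put

$$\mathcal G_i:=\{g_i(\cdot,v_i):v_i\in\mathcal V_i\},\qquad G_i(x):=\max_{g\in\mathcal G_i}g(x).$$

Then $v(OLD)=\sup_h\inf_{\mathbb R^n}(f+h)$, where $h$ ranges over the convex cone generated by the sets $\mathcal G_i$.

**Lemma 2.1.** *Let $Q\subseteq\mathbb R^n$ be nonempty and convex. Let $\mathcal G_1,\dots,\mathcal G_m$ be nonempty compact convex sets of continuous convex functions on $Q$, lying in a finite-dimensional space, with pointwise maxima $G_i$.*

(a) *If no $x\in Q$ satisfies $G_i(x)<0$ for all $i$, then $\sum_i\lambda_ig_i\ge0$ on $Q$ for some $g_i\in\mathcal G_i$ and some nonzero $\lambda\in\mathbb R^m_+$.*

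(b) *Suppose that such a point exists. If $f$ is convex and $f\ge\alpha\in\mathbb R$ on $\{x\in Q:G_i(x)\le0\ \forall i\}$, then $f+\sum_i\lambda_ig_i\ge\alpha$ on $Q$ for some $g_i\in\mathcal G_i$ and $\lambda\in\mathbb R^m_+$.*

*Proof.* In (a), [13, Theorem 21.1] gives a nonzero $\lambda\ge0$ with $\sum_i\lambda_iG_i\ge0$ on $Q$. The minimax theorem [16], applied on $Q\times\prod_i\mathcal G_i$, gives the $g_i$. For (b), apply (a) after adjoining the singleton $\{f-\alpha\}$. The strictly feasible point forces the multiplier of $f-\alpha$ to be positive. □

A sequence $(x^k)$ satisfies $h\le0$ *asymptotically* if $\limsup_kh(x^k)\le0$. It is *asymptotically feasible* if it satisfies each $G_i\le0$ asymptotically.

**Lemma 2.2.** *We have $v(RP)=v(OLD)$ if and only if $\liminf_kf(x^k)\ge v(RP)$ for every asymptotically feasible sequence.*

*Proof.* For such a sequence and $h=\sum_i\lambda_ig_i(\cdot,v_i)$, we have $\liminf f(x^k)\ge\inf(f+h)$. Hence $\liminf f(x^k)\ge v(OLD)$, which proves one direction.

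Conversely, let $v(OLD)<\alpha<v(RP)$. For each $k$ there is $x^k$ with $f(x^k)<\alpha$ and $G_i(x^k)\le1/k$ for all $i$. Otherwise Lemma 2.1(b), applied to the sets $\mathcal G_i-1/k$, would give $v(OLD)\ge\alpha$. □

**Definition 2.1.** A *class* is a family $\mathcal N$ of convex functions, in all dimensions, that contains the affine functions and is closed under nonnegative linear combinations and composition with affine maps. It is *gap-free* if

$$\inf_Cf=\sup_{\mu\ge0}\ \inf_{\mathbb R^n}\Big(f+\sum_{j=1}^r\mu_jh_j\Big)$$

whenever $f$ is convex, $h_1,\dots,h_r\in\mathcal N$, and $C=\{x:h_j(x)\le0\ \forall j\}\ne\emptyset$.

By Lemma 2.2, a sequence that satisfies such a system asymptotically has

$$\liminf_kf(x^k)\ge\inf_Cf\quad\text{for every convex }f. \tag{2.1}$$

**Definition 2.2.** A *term* is a nonempty convex set $\Phi$ of convex functions on some $\mathbb R^d$ that spans a finite-dimensional space.

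(a) $\Phi$ is *flat-bounded* if, for all $\varphi,\psi\in\Phi$, the function $\psi-\varphi$ is bounded below on each flat of $\varphi$.

(b) $\Phi$ is *tame in $\mathcal N$* if $\Phi\subseteq\mathcal N$ and the following holds for every nonempty convex $D\subseteq\mathbb R^d$. Whenever functions $c_k\varphi_k+\ell_k$, with $c_k\ge0$, $\varphi_k\in\Phi$ and $\ell_k$ affine, converge pointwise on $D$ to a finite limit, the limit agrees on $D$ with a member of $\mathcal N$.

A nonempty convex subset of a tame term is tame.

**Lemma 2.3.** (a) *A term contained in the convex cone generated by finitely many members of $\mathcal N$ is tame in $\mathcal N$.*

(b) *Let $\Phi_1,\dots,\Phi_r$ be tame in $\mathcal N$ and let $T_1,\dots,T_r$ be affine maps. Then the functions $\ell+\sum_sc_s\,\varphi_s\circ T_s$, with $\ell$ affine, $c_s\ge0$ and $\varphi_s\in\Phi_s$, form a term that is tame in $\mathcal N$.*

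*Proof.* (a) The restrictions to $D$ of the generators and of the affine functions generate a finitely generated cone, and such a cone is closed.

(b) Suppose that $h_k=\ell_k+\sum_su_{sk}\circ T_s$ converges to $h$ on $D$, where $u_{sk}=c_{sk}\varphi_{sk}$. Let $E_s$ be the finite-dimensional space spanned by the restrictions to $T_s(D)$ of the members of $\Phi_s$ and the affine functions. Consider the linear functionals

$$u\mapsto u(y)+u(y')-2u\big(\tfrac12(y+y')\big),\qquad y,y'\in T_s(D).$$

Each is bounded along $(u_{sk})_k$, because these midpoint defects are nonnegative for every summand and converge for the sum $h_k$. Their common kernel in $E_s$ consists of the affine functions. Hence $(u_{sk})_k$ is bounded in $E_s$ modulo affine functions.

After passing to a subsequence, there are affine $\ell_{sk}$ such that $u_{sk}+\ell_{sk}$ converges on $T_s(D)$ for each $s$. The limit agrees there with some $\psi_s\in\mathcal N$. Finally, $h-\sum_s\psi_s\circ T_s$ is a pointwise limit of affine functions on $D$, so it is affine on $D$. □

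Let $\mathcal S$ be the smallest class containing all convex functions of one variable, all maxima of finitely many affine functions, and all faithfully convex functions. It contains every separable convex function. The following proposition is proved in the appendix. Its first assertion combines the real-valued cases of the theorems in [14] and [17].

**Proposition 2.1.** *The class $\mathcal S$ is gap-free. Every term consisting of analytic functions, and every term consisting of separable functions, is tame in $\mathcal S$.*

## 3 Characterizing Zero Duality Gap for All Uncertainty Sets

We first prove sufficiency, in two steps. The first lemma isolates the constraints that can be responsible for a gap. The second removes the gap on sets where all instances are bounded.

Fix $\bar x\in F$ and an asymptotically feasible sequence $(x^k)$. Call an index $i$ *critical* if there are $g_i\in\mathcal G_i$ and an affine function $\ell_i\le g_i$ with

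$$g_i(\bar x)=\ell_i(\bar x)=0,\qquad g_i(x^k)\to0,\qquad \ell_i(x^k)\to0. \tag{3.1}$$

**Lemma 3.1.** *Let $J$ be the set of critical indices. Suppose that a convex set $Q\ni\bar x$ satisfies*

(a) *$G_i\le0$ on $Q$ for all $i\in J$;*

(b) *$\liminf_kf(x^k)\ge\inf_Qf$ for every convex $f$.*

*Then $\liminf_kf(x^k)\ge\inf_Ff$ for every convex $f$.*

*Proof.* If every index is critical, then $Q\subseteq F$ and we are done. Otherwise, we claim that some point of $Q$ satisfies $G_i<0$ for all $i\notin J$.

Suppose not. Lemma 2.1(a) gives a nonempty set $I$ disjoint from $J$, numbers $\lambda_i>0$ and instances $g_i$ such that $\sum_{i\in I}\lambda_ig_i\ge0$ on $Q$. Since $\bar x\in F\cap Q$, we have $g_i(\bar x)=0$ for $i\in I$, and $\bar x$ minimizes this sum over $Q$. By [13, Theorems 23.8 and 27.4], there are $u_i\in\partial g_i(\bar x)$ such that the functions $\ell_i(x)=u_i^T(x-\bar x)$ satisfy $\sum_{i\in I}\lambda_i\ell_i\ge0$ on $Q$. By (b) and $\ell_i\le g_i$,

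$$\liminf_k\sum_{i\in I}\lambda_i\ell_i(x^k)\ge0,\qquad \limsup_k\ell_i(x^k)\le\limsup_kg_i(x^k)\le0\quad(i\in I).$$

Thus $\ell_i(x^k)\to0$ and $g_i(x^k)\to0$ for each $i\in I$. These indices are critical, a contradiction. The claim follows.

Now let $f$ be convex. We may assume that $\alpha:=\inf_Ff$ is finite. By (a), a point of $Q$ that satisfies the noncritical constraints lies in $F$. Lemma 2.1(b) therefore gives a nonnegative combination $h$ of instances with $f+h\ge\alpha$ on $Q$. Using $\limsup h(x^k)\le0$ and (b), we obtain

$$\liminf_kf(x^k)\ge\liminf_k(f+h)(x^k)\ge\alpha.\qquad\square$$

**Lemma 3.2.** *Let $\mathcal N$ be gap-free, and let $\mathcal K\ni0$ be a convex cone that is a tame term in $\mathcal N$. Let $C$ be the solution set of finitely many inequalities $c_j\le0$ with $c_j\in\mathcal N$. Suppose that each member of $\mathcal K$ is bounded on $C$, and that*

$$Q:=\{x\in C:h(x)\le0\ \ \forall h\in\mathcal K\}\ne\emptyset .$$

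*Then, for every convex $f$,*

$$\inf_Qf=\omega(C):=\sup_{h\in\mathcal K}\ \inf_C(f+h).$$

*Proof.* Clearly $\omega(C)\le\inf_Qf$, so we may assume that $\inf_Qf$ is finite. Let $E_C$ be the span of the restrictions to $C$ of the members of $\mathcal K$, with the supremum norm. Let $K_C$ be the closure of these restrictions in $E_C$. Since $\inf_C(f+h')\ge\inf_C(f+h)-\|h-h'\|$,

$$\omega(C)=\sup_{h\in K_C}\ \inf_C(f+h). \tag{3.2}$$

Each $h\in K_C$ is nonpositive on $Q$ and, by tameness, is the restriction of a member of $\mathcal N$. We use induction on $\dim E_C$. If $E_C=\{0\}$, then $Q=C$ and the assertion holds.

*Case 1: there are $h_1,h_2\in K_C$ with $h_1\ne0$ and $h_1+h_2\ge0$ on $C$.* Put

$$C':=\{x\in C:h_1(x)\le0,\ h_2(x)\le0\}.$$

This set contains $Q$ and is described by finitely many inequalities from $\mathcal N$. The function $h_1$ vanishes on $C'$, so $\dim E_{C'}<\dim E_C$. By induction, $\omega(C')=\inf_Qf$.

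For $h\in\mathcal K$, apply Definition 2.1 to the system describing $C'$, with objective $f+h$. Since $c_j\le0$ on $C$, this and (3.2) give

$$\inf_{C'}(f+h)\le\sup_{\mu_1,\mu_2\ge0}\ \inf_C(f+h+\mu_1h_1+\mu_2h_2)\le\omega(C).$$

Hence $\inf_Qf=\omega(C')\le\omega(C)$.

*Case 2: there is no such pair.* The closed cone $K_C$ contains no line, since otherwise we could take $h_2=-h_1$. It therefore has a compact convex base $B$ with $0\notin B$. No member of $B$ is nonnegative on $C$, since otherwise we could take $h_2=0$. By Lemma 2.1(a), some point of $C$ satisfies $\max_{h\in B}h(x)<0$.

Moreover, $Q=\{x\in C:\max_{h\in B}h(x)\le0\}$. Lemma 2.1(b) and (3.2) now give $\omega(C)\ge\inf_Qf$. □

**Theorem 3.1. (Primal Worst Equals Dual Best)** *Let $\mathcal N$ be a gap-free class and let $F\ne\emptyset$. Suppose that each constraint of $(UP)$ satisfies one of the following conditions.*

(A) *$\mathcal G_i$ is flat-bounded and tame in $\mathcal N$.*

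(B) *There is an open convex set $U_i\supseteq\mathcal V_i$ such that $g_i(\cdot,v)\in\mathcal N$ for all $v\in U_i$, and $\Gamma_i$ maps each flat of these functions onto a bounded set or into a line.*

(C) *$\mathcal V_i$ is a polytope and $\mathcal G_i\subseteq\mathcal N$.*

*Then $v(RP)=v(OLD)$ for every convex objective $f$.*

*Proof.* Replace each constraint of type (C) by its finitely many vertex instances, each of which satisfies (A). This changes neither $F$ nor the cone generated by the instances. So we may assume that only (A) and (B) occur.

Fix $\bar x\in F$ and an asymptotically feasible sequence $(x^k)$. By Lemmas 2.2 and 3.1, it suffices to construct a set $Q$ as in Lemma 3.1. For $i\in J$, choose $g_i=g_i(\cdot,\bar v_i)$ and $\ell_i$ as in (3.1), and put $P_i:=\{g_i\le\ell_i\}$. This is a flat of $g_i$ containing $\bar x$. Let $J_2$ consist of the indices $i\in J$ of type (B) for which $\Gamma_i(P_i)$ lies in a line, and put $J_1:=J\setminus J_2$.

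*Step 1: indices in $J_2$.* By (F3), there are vectors $\gamma,\delta$ and an affine function $m_i$ such that

$$R:=\Gamma_i-\gamma-m_i\delta$$

vanishes on $P_i$. For every sufficiently small vector $w$, the function $g_i-\ell_i+w^TR$ is convex, because it differs from $g_i(\cdot,\bar v_i+w)$ by an affine function. It vanishes on $P_i$.

Apply (2.1) to this objective and the single inequality $g_i-\ell_i\le0$. By (3.1), we get $\liminf w^TR(x^k)\ge0$. As this holds for all small $w$, it follows that $R(x^k)\to0$.

The function $\theta(t):=\max_{v\in\mathcal V_i}(v-\bar v_i)^T(\gamma+t\delta)$ is convex and nonnegative on $\mathbb R$, and

$$|G_i-g_i-\theta\circ m_i|\le\operatorname{diam}(\mathcal V_i)\,\|R\|. \tag{3.3}$$

Hence $\theta(m_i(\bar x))=0$ and $\theta(m_i(x^k))\to0$. Thus $I_i:=\{\theta=0\}$ is a closed interval containing $m_i(\bar x)$, and convexity of $\theta$ gives $\operatorname{dist}(m_i(x^k),I_i)\to0$.

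*Step 2: a finite system.* For $i\in J_1$, choose $\hat g_i$ in the relative interior of $\mathcal G_i$. Let $C$ be the solution set of

$$g_i\le0,\ \ -\ell_i\le0\quad(i\in J),\qquad \hat g_i\le0\quad(i\in J_1),\qquad m_i\in I_i\quad(i\in J_2). \tag{3.4}$$

This is a finite system of inequalities from $\mathcal N$. The point $\bar x$ satisfies it, and $(x^k)$ satisfies it asymptotically. For $i\in J$, we have $0\le\ell_i\le g_i\le0$ on $C$. Thus $C\subseteq P_i$ and $g_i=0$ on $C$. By (3.3), $G_i=0$ on $C$ for $i\in J_2$.

*Step 3: indices in $J_1$.* Every $g\in\mathcal G_i$ is bounded below on $C$. In case (A) this holds because $C$ is a flat of $g_i$ and $g=g-g_i$ on $C$. In case (B) it holds because $\Gamma_i(P_i)$ is bounded.

Write $\hat g_i=\tau g+(1-\tau)g'$ with $g'\in\mathcal G_i$ and $0<\tau<1$. Since $\hat g_i\le0$ on $C$ and $g'$ is bounded below there, $g$ is also bounded above on $C$.

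In case (B), the compact set $\mathcal V_i$ lies in a polytope contained in $U_i$, so $\mathcal G_i$ is tame by Lemma 2.3(a). Lemma 2.3(b) then shows that the convex cone $\mathcal K$ generated by the sets $\mathcal G_i$, $i\in J_1$, is tame.

*Step 4: conclusion.* Put $Q:=\{x\in C:G_i(x)\le0,\ i\in J_1\}$. This set contains $\bar x$ and satisfies condition (a) of Lemma 3.1. For convex $f$ and $h\in\mathcal K$, applying (2.1) to the system (3.4) gives

$$\liminf_kf(x^k)\ge\liminf_k(f+h)(x^k)\ge\inf_C(f+h).$$

Taking the supremum over $h$ and using Lemma 3.2 gives condition (b). □

We now show that (B), (A) and (C) are each necessary when the remaining data are allowed to vary. First fix a function $g(x,v)=g^0(x)+v^T\Gamma(x)$ and a nonempty open convex set $U\subseteq\mathbb R^q$. Consider the programs

$$(P_g)\qquad\inf\{f(x):\ g(x,v)+a^Tx+\beta\le0\ \ \forall(v,\beta)\in\mathcal V,\quad h_j(x)\le0,\ j=1,\dots,r\},$$

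where $f$ is convex, $a\in\mathbb R^n$, $h_j\in\mathcal N$, and $\mathcal V\subseteq U\times\mathbb R$ is nonempty, compact and convex. By an *ellipse* we mean an injective affine image of a closed planar disc.

**Theorem 3.2. (Characterization for a Fixed Function)** *Let $\mathcal N$ be gap-free and let $g(\cdot,v)\in\mathcal N$ for all $v\in U$. The following statements are equivalent.*

(i) *No feasible program $(P_g)$ has a duality gap.*

(ii) *$v(RP)=v(WI)$ for every feasible $(P_g)$ in which $\mathcal V$ is an ellipse, $r=1$, and $f,h_1$ are affine.*

(iii) *$\Gamma$ maps each flat of $g$ onto a bounded set or into a line.*

*If* (iii) *fails, there are programs as in* (ii)*, with arbitrarily small ellipses, for which $v(RP)=0$ and $v(WI)=v(OLD)=-1$.*

*Proof.* [(iii) ⇒ (i)] The uncertain constraint satisfies (B), with parameter domain $U\times\mathbb R$ and map $(\Gamma,1)$. Apply Theorem 3.1.

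[(i) ⇒ (ii)] This follows from $v(OLD)\le v(WI)\le v(RP)$.

[(ii) ⇒ (iii)] Suppose that (iii) fails. Fix $\bar v\in U$ and put $\varphi=g(\cdot,\bar v)$. By (F1) and (F3), there is a flat $P=\{\varphi=\ell\}$, with $\ell\le\varphi$ affine, such that $S=\Gamma(P)$ is an unbounded convex set of dimension at least two.

Let $d\ne0$ be a recession direction of $\operatorname{cl}S$. Then $\gamma+\tau d\in S$ for all $\gamma\in\operatorname{ri}S$ and $\tau\ge0$ [13, Corollary 8.3.1]. Choose $\gamma_0,\gamma_1\in\operatorname{ri}S$ with $\gamma_1-\gamma_0\notin\mathbb Rd$. Choose $w$ with $w^Td=0$ and $w^T(\gamma_1-\gamma_0)=1$. Let $m$ be an affine function that agrees with $w^T(\Gamma-\gamma_0)$ on $P$.

Minimize $-m(x)$ subject to $m(x)\le1$ and

$$\varphi(x)-\ell(x)+(tw-sd)^T(\Gamma(x)-\gamma_0)\le0\quad\text{whenever }t^2+(s-\rho)^2\le\rho^2.$$

For every sufficiently small $\rho>0$ this is a program as in (ii), with $v=\bar v+tw-sd$.

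The parameter $(0,0)$ forces $x\in P$. Dividing by $t$ and letting $s/t\to0$ with $t>0$ then forces $m(x)\le0$. A point of $P$ with $\Gamma(x)=\gamma_0$ is feasible. Hence $v(RP)=0$.

Now fix one parameter $(t,s)$, and take $x\in P$ with $\Gamma(x)=\gamma_1+\tau d$. Then $m(x)=1$. If $s>0$, this point satisfies the instance for large $\tau$. If $s=0$, then $t=0$ and it satisfies the instance for every $\tau\ge0$. So every instance has value $-1$. The multiplier $1$ on $m\le1$ gives dual value $-1$, and hence $v(WI)=v(OLD)=-1$. □

An open parameter domain excludes uncertainty sets on which a weight vanishes or a Hessian loses rank. To include these, let $\mathcal T$ be any collection of terms. A *robust program over $\mathcal T$* has a convex objective and finitely many constraints of the form

$$a^Tx+\beta+\sum_{s=1}^r\varphi_s(T_sx)\le0\qquad\forall(\beta,\varphi_1,\dots,\varphi_r)\in\mathcal V. \tag{3.5}$$

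Here $r\ge0$, the maps $T_s$ are affine, and $\mathcal V$ is a nonempty compact convex subset of $\mathbb R\times\Phi_1\times\dots\times\Phi_r$. The terms $\Phi_s\in\mathcal T$ need not be distinct. After choosing bases for their spans, the program has the form $(UP)$.

**Theorem 3.3. (Characterization for a Collection of Terms)** *Let $\mathcal N$ be gap-free and let every term of $\mathcal T$ be tame in $\mathcal N$. The following statements are equivalent.*

(i) *No feasible robust program over $\mathcal T$ has a duality gap.*

(ii) *$v(RP)=v(WI)$ for every feasible robust program over $\mathcal T$ with a linear objective.*

(iii) *Every term of $\mathcal T$ is flat-bounded.*

*Proof.* [(iii) ⇒ (i)] The instances of (3.5) form a tame term by Lemma 2.3(b). Let $D$ be a flat of the instance with parameter $(\beta,\varphi_1,\dots,\varphi_r)$. By (F2), $T_s(D)$ is a flat of $\varphi_s$. Any other instance differs from this one by

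$$\beta'-\beta+\sum_s(\psi_s-\varphi_s)\circ T_s,\qquad\psi_s\in\Phi_s,$$

which is bounded below on $D$. Thus (A) holds and Theorem 3.1 applies.

[(i) ⇒ (ii)] This is immediate.

[(ii) ⇒ (iii)] Suppose that $\varphi,\psi\in\Phi\in\mathcal T$ and that $u=\psi-\varphi$ is unbounded below on a flat of $\varphi$. By (F1), we may take this flat to be $P=\{\varphi=\ell\}$ with $\ell\le\varphi$ affine. Choose $y_0,y_1\in P$ with $u(y_0)<u(y_1)$, and put $y_\tau=(1-\tau)y_0+\tau y_1$.

In the variables $(\tau,z)$, minimize $-\tau$ subject to $0\le\tau\le1$ and

$$(\varphi+tu)(y_\tau)+(\varphi+su)(z)-\ell(y_\tau)-\ell(z)-(t+s)u(y_0)\le0\qquad\forall(t,s)\in W,$$

with $W$ as in (1.1). This is a robust program over $\mathcal T$. Since $y_\tau\in P$, its uncertain constraint reads

$$(\varphi-\ell)(z)+t\,[u(y_\tau)-u(y_0)]+s\,[u(z)-u(y_0)]\le0.$$

The point $(0,y_0)$ is feasible. The parameter $(0,0)$ forces $z\in P$, and the parameters $(t,t^2)$ with $t\downarrow0$ then force $u(y_\tau)\le u(y_0)$. By continuity of $u$, feasible values of $\tau$ stay away from $1$. Thus $v(RP)>-1$.

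In each single instance, $\tau=1$ is feasible with a suitable $z\in P$. Indeed, either $s=t=0$, or $s>0$ and we can take $u(z)$ sufficiently negative. Hence $v(WI)=-1$. □

Finally we fix the uncertainty set. The following observation is the robust form of a known fact about cones [15].

**Proposition 3.1.** *If a nonempty compact convex set $\mathcal V\subseteq\mathbb R^q$ is not a polytope, then some feasible robust linear program, with one constraint and uncertainty set $\mathcal V$, has a duality gap.*

*Proof.* By Klee [11], a compact convex set is a polytope if the cone generated by $\mathcal V-\bar v$ is closed for every $\bar v\in\mathcal V$. Choose $\bar v$ for which this cone $D$ is not closed, and take $w\in(\operatorname{cl}D)\setminus D$. Minimize $-w^Tx$ subject to $(v-\bar v)^Tx\le0$ for all $v\in\mathcal V$. Then $v(RP)=0$. Every Lagrangian is a nonzero linear function, so $v(OLD)=-\infty$. □

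## 4 Classes of Robust Programs without a Duality Gap

In Sections 4.1–4.3 we take $\mathcal N=\mathcal S$. We call $g$ *safe on $U$* if it satisfies the equivalent statements of Theorem 3.2. By Theorem 3.1, safe constraints may be combined with each other and with constraints of types (A) and (C).

### 4.1 Separable constraints & arbitrary uncertainty

Let

$$g(x,v)=\sum_{j=1}^n\big(g^0_j(x_j)+v^T\Gamma_j(x_j)\big)$$

be convex in $x$ for all $v$ in an open convex set $U$. Call $\delta\in\mathbb R^q$ a *slope* of coordinate $j$ if $g_j^0$ and $\Gamma_j$ are affine on some nondegenerate interval and $\Gamma_j$ has derivative $\delta$ there. Call it an *end slope* if the interval can be chosen unbounded.

**Theorem 4.1.** *The function $g$ is safe on $U$ if and only if, whenever $\delta\ne0$ is an end slope of one coordinate, all slopes of the other coordinates are multiples of $\delta$.*

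*Proof.* By (F2) and (F3), every flat lies in a product of possibly degenerate intervals $I_j$ on which $g_j^0$ and $\Gamma_j$ are affine. Every such product is a flat. Its image under $\Gamma$ is a translate of $\sum_jI_j\delta_j$, where $\delta_j$ is the slope on $I_j$, and $\delta_j=0$ if $I_j$ is a point.

The image is unbounded exactly when some unbounded $I_j$ has $\delta_j\ne0$. It then lies in a line exactly when all the other $\delta_l$ are multiples of $\delta_j$. Apply Theorem 3.2. □

### 4.2 Faithfully convex constraints & ellipsoidal or arbitrary uncertainty

Let $g(\cdot,v)=g^0+v^T\Gamma$ be faithfully convex for all $v$ in an open convex set $U$. By (F3) and (F4), the subspace $L=L(g(\cdot,v))$ does not depend on $v$, and there is a linear map $M:L\to\mathbb R^q$ with

$$\Gamma(x+d)=\Gamma(x)+Md\qquad(x\in\mathbb R^n,\ d\in L).$$

The rank of $M$ counts the independent directions in which the constraint is affine with an uncertain slope. Here we can also decide the case of a single given ellipsoid, which we normalize to the Euclidean unit ball $\mathbb B$.

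**Theorem 4.2.** (a) *The function $g$ is safe on $U$ if and only if $\operatorname{rank}M\le1$.*

(b) *Suppose that $\mathbb B\subseteq U$. All feasible programs $(P_g)$ with $\mathcal V=\mathbb B\times\{\beta\}$, $\beta\in\mathbb R$, have no duality gap if and only if $\operatorname{rank}M\le1$ or $\Gamma$ has no zero in $\mathbb R^n$.*

*Proof.* (a) The maximal flats are the cosets of $L$, and their images are translates of the range of $M$. Apply Theorem 3.2.

(b) The case $\operatorname{rank}M\le1$ follows from (a). Suppose that $\Gamma$ has no zero, and let $G=g^0+\|\Gamma\|$ be the worst-case function. If $G$ is affine on a segment with direction $d$, then an instance that attains $G$ at the midpoint is also affine on the segment. Thus $d\in L$.

On the line through the segment, $G(x+\tau d)$ is an affine function of $\tau$ plus $\|\Gamma(x)+\tau Md\|$. This is analytic in $\tau$, so $G$ is affine on the whole line. Hence $G$ is faithfully convex. By Lemma 2.2, the absence of a gap depends only on the worst-case functions, so Proposition 2.1 applies.

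Conversely, suppose that $\Gamma(\hat x)=0$ and $\operatorname{rank}M\ge2$. Choose $d_1,d_2\in L$ with $Md_1,Md_2$ orthonormal. Use affine constraints to restrict $x$ to the plane $\hat x+y_1d_1+y_2d_2$, on which $g^0$ is affine. Choose $a,\beta$ so that the robust constraint reads $\|y\|-y_1\le0$ on this plane. The objective $-y_2$ has robust value $0$, while the points $y=(k,1)$ are asymptotically feasible. Lemma 2.2 gives a gap. □

For analytic data, boundedness below is sufficient without any open parameter domain.

**Corollary 4.1.** *In $(UP)$, suppose that $g_i(x,v_i)=h_i(x)+\varphi_i(x,v_i)$, where $h_i\in\mathcal S$ and $\varphi_i(\cdot,v_i)$ is convex, analytic and bounded below for each $v_i\in\mathcal V_i$. If $F\ne\emptyset$, then $v(RP)=v(OLD)$.*

*Proof.* A faithfully convex function that is bounded below is constant on each of its flats. By (F2), each $\mathcal G_i$ is therefore flat-bounded. It is tame by Proposition 2.1 and Lemma 2.3. Apply Theorem 3.1. □

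In particular, a feasible geometric program with constraints $\sum_sw_s\exp(\alpha_s^Tx)\le1$ has no duality gap when the coefficient vector of each constraint ranges over any compact convex subset of the nonnegative orthant.

### 4.3 Polynomial and quadratic constraints & arbitrary uncertainty

**Theorem 4.3.** *Let $\mathcal T$ be a collection of terms consisting of convex polynomials. No feasible robust program over $\mathcal T$ has a duality gap if and only if any two members $\varphi,\psi$ of the same term have equal slopes along $L(\varphi)\cap L(\psi)$. For the quadratics $\frac12x^TBx+b^Tx+\beta$ and $\frac12x^TB'x+b'^Tx+\beta'$, this condition is*

$$b-b'\in\operatorname{range}(B+B'). \tag{4.1}$$

*Proof.* By Theorem 3.3 and Proposition 2.1, it suffices to decide when $p=\psi-\varphi$ is bounded below on the cosets of $L(\varphi)$. On each coset, $p$ is a convex polynomial. If the slopes differ along $L(\varphi)\cap L(\psi)$, then $p$ is unbounded below.

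Suppose that they agree. A nonincreasing convex polynomial on $\mathbb R$ is affine. Hence each recession direction of $p$ on a coset lies in $L(\varphi)\cap L(\psi)$, and is therefore a direction of constancy. By [13, Theorem 27.1(b)], $p$ attains its infimum on the coset.

For quadratics, $L(\varphi)\cap L(\psi)=\ker(B+B')$, which gives (4.1). □

Thus a feasible robust program with convex quadratic constraints has no gap whenever (4.1) holds within each of its compact convex uncertainty sets. The spectral norm theorem [10, Theorem 4.3] is a special case in which $b=b'$.

### 4.4 General convex functions & uncertain weights

Let $\mathcal A$ be an arbitrary collection of convex functions. A *weighted program* is a feasible robust program with a convex objective and finitely many constraints

$$a^Tx+\beta+\sum_{s=1}^rw_s\varphi_s(T_sx)\le0\qquad\forall(\beta,w)\in\mathcal V,$$

where $\varphi_s\in\mathcal A$, the maps $T_s$ are affine, and $\mathcal V\subseteq\mathbb R\times\mathbb R_+^r$ is nonempty, compact and convex. It is *certain* if all its uncertainty sets are singletons. The next theorem makes no assumption on $\mathcal A$.

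**Theorem 4.4.** (a) *No weighted program has a duality gap if and only if no certain weighted program has one and each $\varphi\in\mathcal A$ is bounded below on its whole space and bounded above on each of its flats.*

(b) *No weighted program with strictly positive weights has a duality gap if and only if no certain weighted program has one and each $\varphi\in\mathcal A$ is bounded on each of its flats. In this case it suffices to test uncertainty sets that are points or ellipses.*

*Proof.* The condition on certain programs says exactly that the class $\mathcal N$ generated by $\mathcal A$ is gap-free. It is necessary in both parts, since summands of weight zero can be omitted. Assume that it holds. The terms $\{w\varphi:w\ge0\}$ and $\{w\varphi:w>0\}$ are tame in $\mathcal N$ by Lemma 2.3(a).

For $w>0$, the flats of $w\varphi$ are those of $\varphi$, and the coefficient in $(w'-w)\varphi$ can have either sign. For $w=0$, the whole space is a flat and $w'-w\ge0$. The conditions in (a) and (b) therefore express flat-boundedness of the respective terms, and Theorem 3.3 applies.

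For the last assertion, suppose that $\varphi$ is unbounded on a flat $D$. Apply Theorem 3.2 to $w_1\varphi(y)+w_2\varphi(z)$ with $U=(0,\infty)^2$. The flat $D\times D$ has the unbounded two-dimensional image $\varphi(D)\times\varphi(D)$, so some ellipse causes a gap. □

**Example 4.1.** The functions $|t|^p$ with $p>1$, $\max\{t,0\}^2$, $e^t$, $\log(1+e^t)$ and $\sqrt{1+t^2}$ may be combined with nonnegative weights ranging over any compact convex set. By contrast, each of $t$, $|t|$, $\max\{t,0\}$ and the Huber loss causes a gap under a suitable ellipse of positive weights.

When the weights are probabilities, more functions are admissible.

**Corollary 4.2.** *Let $\psi_1,\dots,\psi_N\in\mathcal S$, and suppose that $\psi_l-\psi_j$ is bounded below on each flat of $\psi_j$, for all $j,l$. For every nonempty closed convex set $\mathcal P$ of probability vectors, the constraint*

$$\sum_jp_j\psi_j(x)\le0\qquad\forall p\in\mathcal P$$

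*satisfies* (A). *Hence a feasible program with finitely many such constraints has no duality gap.*

*Proof.* Tameness follows from Lemma 2.3(a). A flat of $\sum_jp_j\psi_j$ is a flat of each $\psi_j$ with $p_j>0$. The function

$$\sum_lp'_l\psi_l-\sum_jp_j\psi_j=\sum_{j,l}p_jp'_l(\psi_l-\psi_j)$$

is therefore bounded below on it. □

This covers $\psi_j(x)=h(x)+\pi(\xi_j-Tx)$, where $h\in\mathcal S$ and $\pi$ is a maximum of finitely many affine functions, because the differences $\psi_l-\psi_j$ are then bounded. Such constraints arise from linear recourse with a random right-hand side and an ambiguous distribution on finitely many outcomes.

## Appendix: Verification of the Standing Hypotheses

*Proof of Proposition 2.1.* **The class $\mathcal S$ is gap-free.** Let $\varphi$ be a generator of $\mathcal S$, and let $\ell\le\varphi$ be affine with $P=\{\varphi=\ell\}\ne\emptyset$. Put $e=\varphi-\ell$. We claim that $P$ is described by finitely many affine inequalities which hold asymptotically along every sequence with $e(y^k)\to0$.

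If $e$ is a maximum of finitely many affine functions, use those functions. If $e$ is a function of one variable, then $P$ is an interval and $\operatorname{dist}(y^k,P)\to0$. If $e$ is faithfully convex, then $P$ is an affine subspace along which $e$ is invariant. On a complementary subspace $e$ has a unique minimizer, to which all minimizing sequences converge. Again $\operatorname{dist}(y^k,P)\to0$. This proves the claim.

Now consider a feasible system $h_i\le0$ with $h_i=\sum_s\varphi_{is}\circ T_{is}$, where the $\varphi_{is}$ are generators. Fix a solution $\bar x$ and an asymptotically feasible sequence $(x^k)$. We apply Lemma 3.1, whose proof does not use gap-freeness, with $\mathcal G_i=\{h_i\}$.

For a critical index $i$, the sum and chain rules [13, Theorems 23.8 and 23.9] give $\ell_i=\sum_s\ell_{is}\circ T_{is}$. Here $\ell_{is}\le\varphi_{is}$ is affine and equals $\varphi_{is}$ at $T_{is}\bar x$. By (3.1), each nonnegative quantity $(\varphi_{is}-\ell_{is})(T_{is}x^k)$ tends to zero. Put

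$$Q=\{x:\ \ell_i(x)\le0,\ \ (\varphi_{is}-\ell_{is})(T_{is}x)=0\ \text{ for all critical }i\text{ and all }s\}.$$

Then $\bar x\in Q$, and $h_i=\ell_i\le0$ on $Q$ for critical $i$. By the claim, $Q$ is described by finitely many affine inequalities that $(x^k)$ satisfies asymptotically. Feasible affine systems have no duality gap for real-valued convex objectives [13, Theorem 28.2], so condition (b) of Lemma 3.1 holds. Lemmas 3.1 and 2.2 show that the original system has no gap.

**Analytic terms are tame.** Let $D$ be nonempty and convex, with affine hull $A$. Restriction from $A$ to $D$ is injective on analytic functions. A sequence as in Definition 2.2(b) therefore converges in a finite-dimensional space of analytic functions on $A$. Its limit is convex and analytic on $A$. Composing the limit with an affine projection onto $A$ gives a member of $\mathcal S$.

**Separable terms are tame.** First let $\Phi$ consist of functions of one variable. A limit on an interval $D$ is the restriction of a linear combination of members of $\Phi$ and an affine function. This combination is locally Lipschitz on $\mathbb R$ and convex on $\operatorname{cl}D$. Continuing it affinely beyond the finite endpoints of $D$ gives a convex function on $\mathbb R$.

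A separable function on $\mathbb R^d$ satisfies $\varphi(x)=\sum_j\varphi(x_je_j)-(d-1)\varphi(0)$, where the $e_j$ are the unit vectors. The general case thus follows from Lemma 2.3(b). □

The last example shows that neither tameness nor finite dimension can be omitted from condition (A).

**Example A.1.** (a) On $\mathbb R^2$, consider the instances

$$t\,(\|x\|-x_1)+s\,(e^{-x_1}+e^{x_2-x_1}-1),\qquad(t,s)\in W.$$

Each is bounded below and is either zero or strictly convex. They therefore form a flat-bounded term contained in $\mathcal S$. The robust feasible set is $\{x:x_2=0,\ x_1\ge\log2\}$, but each instance admits every value of $x_2$ once $x_1$ is large. For $f=-x_2$, we get $v(RP)=0$ and $v(OLD)=-\infty$.

(b) Consider the instances $\int_0^1t\,(e^{x_1+tx_2}-1)\,d\mu(t)$, where $\mu$ ranges over all probability measures on $[0,1]$. They are convex, analytic and bounded below, but they span an infinite-dimensional space. The origin is robust feasible, and robust feasibility forces $x_1\le0$. Each instance admits every value of $x_1$ once $x_2$ is sufficiently negative. For $f=-x_1$, again $v(RP)=0$ and $v(OLD)=-\infty$.

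## References

[1] A. Basu, K. Martin and C. T. Ryan, Projection: a unified approach to semi-infinite linear programs and duality in convex programming, *Math. Oper. Res.* 40 (2015), 146–170.

[2] A. Beck and A. Ben-Tal, Duality in robust optimization: primal worst equals dual best, *Oper. Res. Lett.* 37 (2009), 1–6.

[3] A. Ben-Tal and A. Nemirovski, Robust solutions of uncertain linear programs, *Oper. Res. Lett.* 25 (1999), 1–13.

[4] J. M. Borwein, R. S. Burachik and L. Yao, Conditions for zero duality gap in convex programming, arXiv:1211.4953.

[5] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

[6] N. Dinh, M. A. Goberna, M. A. López and M. Volle, Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems, arXiv:1803.04673.

[7] R. J. Duffin and L. A. Karlovitz, An infinite linear program with a duality gap, *Management Sci.* 12 (1965), 122–134.

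[8] E. Ernst and M. Volle, Continuous convex sets and zero duality gap for convex programs, preprint, Optimization Online.

[9] V. Jeyakumar and G. Li, Strong duality in robust convex programming: complete characterizations, *SIAM J. Optim.* 20 (2010), 3384–3407.

[10] V. Jeyakumar, G. Li and J. H. Wang, Some robust convex programs without a duality gap, manuscript, March 18, 2012.

[11] V. Klee, Some characterizations of convex polyhedra, *Acta Math.* 102 (1959), 79–107.

[12] B. Kummer, Stability and weak duality in convex programming without regularity, *Wiss. Z. Humboldt-Univ. Berlin Math.-Natur. Reihe* 30 (1981), 381–386.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.

[14] R. T. Rockafellar, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.* 7 (1971), 143–148.

[15] A. Shapiro and A. Nemirovski, Duality of linear conic problems, preprint, 2003.

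[16] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958), 171–176.

[17] P. Tseng, Some convex programs without a duality gap, *Math. Program.* Ser. B 116 (2009), 553–578.

[18] J. Zhen, D. Kuhn and W. Wiesemann, A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle, arXiv:2105.00760.
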